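# The Fairness Level Is the Approximation Threshold for Contextual Budget Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual Budget Bandit gives each region of a food rescue platform its own notification budget. Its fair version asks for the best budgets under which every region earns at least $\theta$ times the average reward. Existing algorithms treat fairness as an extra constraint on an exponential search. We ask how the difficulty of this problem depends on $\theta$, and we find that more fairness makes it easier. For monotone volunteer dynamics, one region's budget can only hurt the other regions. Repeatedly raising the budget of the worst-off region therefore finds the exact max-min allocation with at most $KN+1$ oracle calls, for $K$ regions and $N$ volunteers. A polynomial-time variant needs no oracle. Up to arbitrarily small error, it is perfectly fair and earns a $\theta$ fraction of the $\theta$-fair optimum, for all $\theta$ at once. This ratio is optimal: for every fixed rational $\theta<1$, achieving $\theta+K^{-1+\epsilon}$ is NP-hard, even if the output may ignore fairness. If monotonicity fails by any fixed margin, every constant ratio is NP-hard.

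## 1 Introduction

Food rescue platforms notify volunteers about trips, and notifications wear volunteers out. Notification algorithms can also leave some neighborhoods far behind others [Shi et al., 2021]. Tang et al. [2025] proposed Contextual Budget Bandit (CBB) to address both problems. Each trip comes from a random region $k$, called its context, and the platform notifies the $B_k$ volunteers with the highest index. The design problem is to choose $(B_1,\dots,B_K)$ to maximize reward, subject to an average budget and a fairness level $\theta\in[0,1]$.

Their two exact algorithms, Branch And Bound and Mitosis, search over budget vectors under the guidance of a linear program (LP). They report that Mitosis does not finish within 12 hours on an instance with three regions and 1,000 volunteers. The difficulty is that regions share volunteers, so each region's reward depends on all budgets through a Markov chain with $2^N$ states.

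We ask: *does the fairness requirement make the search for budgets harder or easier?* We show that it makes the search easier, and that the best achievable approximation ratio is $\theta$ itself.

Our contributions are as follows. (1) We prove that budgets are substitutes when the dynamics are monotone. Every attainable vector of regional targets is then met exactly by a least allocation (Theorem 1). (2) We show that the *Leveling* algorithm finds the max-min optimum with at most $KN+1$ oracle calls (Theorem 2), whereas Branch And Bound can need $2^K$. (3) We turn it into a polynomial-time $\theta$-approximation that requires no mixing assumption on the controlled chain (Theorem 3). (4) We prove that neither the ratio $\theta$ nor the monotonicity condition can be improved (Theorems 4 and 5). The case $\theta=0$ shows that the budget problem without fairness is NP-hard to approximate within a factor $K^{1-\epsilon}$.

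Throughout, the benchmark is the one that Branch And Bound and Mitosis optimize: the best budget allocation for a given index. We do not compare against unrestricted policies.

## 2 Related Works

**Contextual Budget Bandit.** Chen and Hou [2024] study restless bandits with a global context. Tang et al. [2025] introduce context-dependent budgets and fairness across contexts. They show that their LP heuristic, COcc, can lose a factor $5/6$. Their regret bound for Mitosis is a sum over all explored allocations. Manshadi and Rodilitz [2022] give competitive policies for volunteer notification in a model without regional budgets. We know of no earlier polynomial bound or hardness proof for fair budget allocation in CBB.

**Fairness** in restless bandits usually concerns individual arms [Li and Varakantham, 2022; Herlihy et al., 2023] or groups of arms. The closest algorithm is the water-filling method of Killian et al. [2023], which gives the next unit of budget to the worst-off group. This rule is classical for separable problems [Ibaraki and Katoh, 1988], and Leveling uses the same rule. In those settings a group's value depends only on its own budget. In CBB all contexts draw on the same arms, so the rule needs a different justification.

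**Interference.** Least solutions of systems with negative cross effects appear in the theory of Z-functions [Tamir, 1974] and in wireless power control [Yates, 1995]. We borrow that argument for Theorem 1. Our coupling is of the kind used for attractive particle systems [Liggett, 1985]. For a single wireless channel, Luo and Zhang [2008] show that the max-min rate is tractable, while the sum rate is NP-hard by a reduction from independent set. We find this structure in CBB and determine the approximation threshold at every fairness level between the two extremes.

## 3 Preliminary Background

A CBB has $N$ arms, each active or inactive. Let $S_t$ be the set of active arms at time $t$, with $S_1=[N]$. At each step a context $k\in[K]$ is drawn independently with probability $f_k>0$. Pulling an active arm $i$ earns $r_{ik}\ge0$, and nothing else earns reward. Given the context and the actions, arms move independently. Arm $i$ is active at the next step with probability

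- $q_{ik}$ if it is inactive,
- $p_{ik}$ if it is active and pulled,
- $c_{ik}$ if it is active and idle.

Our policies never pull an inactive arm, and in our constructions doing so has no effect. The *Contextual Budget Constraint* requires integers $B_k$ with $\sum_kf_kB_k\le B$ such that at most $B_k$ arms are pulled whenever the context is $k$.

**Definition 3.1 (Index policy).** Each context $k$ has a *list* of eligible arms, sorted by nonincreasing $r_{ik}$. At each step, an *index policy* chooses a cap $C$, possibly at random and depending on the history. It pulls the first $C$ active arms on the current list, or all of them if there are fewer.

The Contextual Occupancy Index of an active arm is $\rho_{ik}=\chi_{ik}r_{ik}$, where $\chi_{ik}$ is its pulling probability in an optimal solution of the occupancy-measure LP (recalled in Appendix A). As in COcc, we list the arms with positive index in order of index. These lists are sorted by reward whenever $\chi$ is integral.

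At a vertex solution, $\chi$ is integral for all but at most one arm. This is because a single constraint couples the arms, and the vertices of each arm's polytope are deterministic. If that one arm breaks the order, our positive results hold with $\rho$ in place of $r$. This changes the reward of a step by at most the reward of that arm.

**Definition 3.2 (Allocation).** The set of *allocations* is
$$\mathcal B=\Big\{b\in[0,N]^K:\ \sum_kf_k\lceil b_k\rceil\le B\Big\}.$$
Allocation $b$ uses the cap $\lfloor b_k+\omega_t\rfloor$ in context $k$, where the $\omega_t$ are independent and uniform on $[0,1)$.

The integer points $\mathcal B_0\subseteq\mathcal B$ are the allocations of Tang et al. A fractional allocation commits to $\lceil b_k\rceil$ slots and sometimes leaves the last one unused. It therefore also satisfies the Contextual Budget Constraint.

**Definition 3.3 (Fairness).** Let $R_k$ be the long-run expected reward per occurrence of context $k$. Then
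$$\mathrm{Reward}=\sum_kf_kR_k,\qquad \mathrm{Fairness}=\frac{\min_kR_k}{\mathrm{Reward}}.$$
A policy is *$\theta$-fair* if $\min_kR_k\ge\theta\cdot\mathrm{Reward}$.

Let $\mathrm{OPT}_\theta$ be the supremum of the reward over $\theta$-fair allocations in $\mathcal B$. Let $\mathrm{MM}=\sup_{b\in\mathcal B}\min_kR_k(b)$ be the max-min value. By definition,
$$\mathrm{MM}\ \ge\ \theta\cdot\mathrm{OPT}_\theta. \tag{1}$$

**Definition 3.4 (Monotone CBB).** A CBB is *monotone* if $q_{ik}\le p_{ik}\le c_{ik}$ for all $i,k$.

The second inequality is the fatigue condition of Tang et al. The first says that being active now does not lower the chance of being active next. Both hold if a notification can only deactivate a volunteer, who then follows any two-state continuous-time chain until the next trip. The first inequality is a real restriction: it fails in their $5/6$ instance and at the mean parameters of their churner volunteers.

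## 4 Finding Fair Budget Allocations

In this section the CBB is monotone and rewards are scaled to $[0,1]$.

### 4.1 LP-Guided Search and its Cost

Branch And Bound discards a region of allocations only when its LP bound is below the best reward found so far. Otherwise it calls the oracle and splits the region. The LP bound of a vector $\vec B$ fixes the mean number of pulls in context $k$ to $B_k$ and imposes fairness on the LP rewards.

**Proposition 1.** *For every $K\ge3$ there is a monotone CBB with $2K$ arms on which Branch And Bound makes at least $2^K$ oracle calls, for every $\theta\in[0,1]$.*

*Proof.* Let $f_k=1/K$, $r_{ik}=1$ and $B=2$. Let every arm be active exactly when the previous context was $1$. Then $R_k(b)=b_k/K$, so every allocation earns at most $2/K<1$.

The LP sees two active arms on average in each context. For $\vec B\in\{1,2\}^K$, it can pull on average one active arm and $B_k-1$ inactive arms in context $k$. This solution is perfectly fair and has value $1$. No region containing one of these $2^K$ vectors is ever discarded, so each vector is eventually isolated and evaluated. ∎

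For the same reason, the index that Mitosis assigns to unexplored allocations stays above every true reward until all $2^K$ vectors have been split off.

### 4.2 Budgets Are Substitutes

**Lemma 1.** *Consider two runs with the same contexts, where the first always has at least as large a cap as the second. If $S_1\subseteq S_1'$, they can be coupled so that $S_t\subseteq S'_t$ for all $t$.*

*Proof.* Draw independent uniform variables $W_{it}$, shared by both runs. Make arm $i$ active at time $t+1$ if $W_{it}$ is at most its applicable threshold $q_{ik}$, $p_{ik}$ or $c_{ik}$. Suppose $S_t\subseteq S'_t$ and the caps are $C\ge C'$. We check that each arm's threshold is no larger in the first run.

- If $i\notin S_t$, its threshold is $q_{ik}$, the smallest of the three.
- If $i\in S_t$ is pulled, its threshold is $p_{ik}$. It is active in the second run, where its threshold is $p_{ik}$ or $c_{ik}$.
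- If $i\in S_t$ is idle, then it is unlisted or at least $C$ arms of $S_t$ precede it. In the latter case at least $C'$ arms of $S'_t$ precede it. Either way it is active and idle in the second run too.

Hence $S_{t+1}\subseteq S'_{t+1}$. ∎

Let $g_k(S,x)$ be the expected reward of one step in context $k$, with active set $S$ and cap $\lfloor x+\omega\rfloor$. Since the lists are sorted, $g_k$ is nondecreasing in $S$. As a function of $x$ it is nondecreasing, concave and $1$-Lipschitz, with $g_k(S,0)=0$.

For an allocation $b$, put $R^t_k(b)=\mathbf E\,g_k(S_t,b_k)$. This is the expected reward at time $t$ given context $k$, because the context is independent of $S_t$. Applying Lemma 1 to runs started from $S_2$ and from $[N]$ gives $R_k^{t+1}(b)\le R_k^t(b)$. Thus
$$R_k(b)=\lim_tR_k^t(b)=\inf_tR^t_k(b). \tag{2}$$

**Lemma 2 (Substitutes).** *If $b\le b'$ coordinatewise, then for every $k$,*
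$$R_k(b')\le R_k(b)+b'_k-b_k, \tag{3}$$
$$b_k\,R_k(b')\le b'_k\,R_k(b). \tag{4}$$

*Proof.* Run both allocations with the same $\omega_t$. By Lemma 1, $S_t(b')\subseteq S_t(b)$, so $R^t_k(b')\le\mathbf E\,g_k(S_t(b),b'_k)$. The Lipschitz property gives $g_k(S,b'_k)\le g_k(S,b_k)+b'_k-b_k$. Concavity gives $b_kg_k(S,b'_k)\le b'_kg_k(S,b_k)$. Let $t\to\infty$. ∎

In particular, raising the budgets of other contexts never helps context $k$. We do not need $R_k$ to be increasing in $b_k$.

**Theorem 1 (Least allocation).** *Let $\vec\tau\ge0$ be a vector of targets, and suppose that $\mathcal A=\{b\in\mathcal B:R(b)\ge\vec\tau\}$ is nonempty. Then $\mathcal A$ has a coordinatewise least element $b^\circ$, and $R(b^\circ)=\vec\tau$. Consequently $\mathrm{OPT}_1=\mathrm{MM}$, and this value is attained.*

*Proof.* Each $R^t_k$ is continuous in $b$, so $R_k$ is upper semicontinuous by (2). The set $\mathcal B$ is a finite union of closed boxes and is closed downward. Hence $\mathcal A$ is compact.

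Let $b,b'\in\mathcal A$ and fix $k$, with $b_k\le b'_k$ say. Their coordinatewise minimum $b\wedge b'$ lies below $b$ and agrees with it in coordinate $k$. By (3), $R_k(b\wedge b')\ge R_k(b)\ge\tau_k$. So $\mathcal A$ is closed under minima, and a minimizer $b^\circ$ of $\sum_kb_k$ over $\mathcal A$ is its least element.

Suppose $R_k(b^\circ)>\tau_k$. Then $b^\circ_k>0$. By (3), lowering $b^\circ_k$ by a small $\delta$ lowers $R_k$ by at most $\delta$ and lowers no other $R_j$. This contradicts minimality.

Finally, $\mathrm{MM}$ is attained by upper semicontinuity. The target $(\mathrm{MM},\dots,\mathrm{MM})$ gives $\mathrm{OPT}_1\ge\mathrm{MM}$, and (1) gives the reverse inequality. ∎

**Remark.** Among all allocations that meet the targets, $b^\circ$ uses the smallest budget in every region. By Lemma 1, it also maximizes every volunteer's probability of being active at every time.

### 4.3 The Leveling Algorithm

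> **Algorithm 1: Leveling**
>
> **Input:** a step size $\delta$ with $1/\delta\in\mathbb N$, and an oracle $\widehat Q$ that returns $K$ context rewards.
>
> 1. Set $b^0=0$ and $j=0$.
> 2. Query $\widehat Q(b^j)$. Let $k_j$ be a context with the smallest value, and let $m_j$ be that value.
> 3. Set $b^{j+1}=b^j+\delta e_{k_j}$. If $b^{j+1}\in\mathcal B$, increase $j$ by one and go to step 2.
> 4. Return $\tau=\max_jm_j$ and the first point $\hat b$ at which this maximum was attained.

The algorithm makes at most $KN/\delta+1$ queries. Its oracle reports the same numbers that are needed to evaluate Fairness.

**Lemma 3.** *Let $Q:\mathcal B\to\mathbb R^K$ satisfy (3) and $Q(0)=0$. Suppose every oracle answer is within $\xi$ of $Q$ in each coordinate.*

*(a) For every $b^*\in\mathcal B$, some queried point $b^j\le b^*$ has $m_j\ge\min_kQ_k(b^*)-\xi-\delta$. The term $\delta$ can be dropped if $b^*\in\delta\mathbb Z^K$.*

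*(b) For every $k$, $\ \tau-\xi\le Q_k(\hat b)\le\tau+\xi+\delta$.*

*Proof.* (a) Let $b^j$ be the last queried point with $b^j\le b^*$, and put $k=k_j$. If $b^{j+1}\le b^*$, then $b^{j+1}$ would be feasible and would have been queried. Hence $b^*_k-b^j_k<\delta$, and this difference is zero if $b^*$ lies on the grid. By (3),
$$Q_k(b^*)\le Q_k(b^j)+b^*_k-b_k^j\le m_j+\xi+b^*_k-b^j_k .$$

(b) The lower bound follows from the definition of $\tau$. If $\hat b_k=0$, then (3) gives $Q_k(\hat b)\le0\le m_0+\xi\le\tau+\xi$. Otherwise let $j$ be the last iteration before $\hat b$ with $k_j=k$. Then $b^j\le\hat b$ and $\hat b_k=b^j_k+\delta$. So $Q_k(\hat b)\le Q_k(b^j)+\delta\le m_j+\xi+\delta$, and $m_j\le\tau$. ∎

**Theorem 2 (Exact max-min allocation).** *With $\delta=1$ and the exact oracle $R$, Leveling makes at most $KN+1$ calls. It returns the coordinatewise least maximizer $\hat b$ of $\min_kR_k$ over $\mathcal B_0$. For every $\theta$, each context earns at least $\theta$ times the best $\theta$-fair reward in $\mathcal B_0$. If $\tau>0$, then*
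$$\mathrm{Fairness}(\hat b)\ge1-\frac1{\min_k\hat b_k}.$$

*Proof.* Let $b^*$ be any maximizer over $\mathcal B_0$. By Lemma 3(a), some queried $b^j\le b^*$ is also a maximizer. The queried points increase and $\hat b$ is the first maximizer among them, so $\hat b\le b^j\le b^*$. Every $\theta$-fair $b\in\mathcal B_0$ satisfies $\theta\cdot\mathrm{Reward}(b)\le\min_kR_k(b)\le\tau$.

If $\tau>0$, then every $\hat b_k\ge1$. Choose $j$ as in the proof of Lemma 3(b). By (4), $(\hat b_k-1)R_k(\hat b)\le\hat b_km_j\le\hat b_k\tau$. Hence $(1-1/\min_l\hat b_l)R_k(\hat b)\le\tau$ for every $k$. Average this inequality with weights $f_k$. ∎

### 4.4 Removing the Oracle

Simulation need not estimate $R(b)$ quickly, because the controlled chain may mix slowly. We avoid this by inserting occasional rests, during which the arms decouple. Let
$$\gamma=\min_i\Big(1-\sum_kf_k(c_{ik}-q_{ik})\Big)$$
be the slowest rate at which a single idle arm forgets its state. It is at least the smallest average recovery probability.

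**Theorem 3 (Polynomial-time approximation).** *Suppose $\gamma>0$, and let $\epsilon,\zeta\in(0,1)$. A randomized algorithm, running in time polynomial in the input size, $1/\gamma$, $1/\epsilon$ and $\log(1/\zeta)$, returns a number $\tau$ and an index policy $\pi$ that satisfies the Contextual Budget Constraint. With probability at least $1-\zeta$,*
$$|R_k(\pi)-\tau|\le\epsilon\ \text{ for all }k,\qquad \tau\ge\mathrm{MM}-\epsilon\ge\theta\cdot\mathrm{OPT}_\theta-\epsilon\ \text{ for all }\theta\in[0,1].$$

*Proof.* Let $T_0=\lceil\gamma^{-1}\ln(4N^2/\epsilon)\rceil$ and $T=\lceil4NT_0/\epsilon\rceil$. The policy $\pi(b)$ repeats a cycle of $T_0$ steps with cap $0$, followed by $T$ steps of allocation $b$. For its first cycle, define
$$Q_k(b)=\frac1T\sum_{t=T_0+1}^{T_0+T}\mathbf E\,g_k(S_t,b_k).$$
The proof of Lemma 2 shows that $Q$ satisfies (3), and clearly $Q(0)=0$. By Lemma 1, resting only enlarges the active set. Together with (2), this gives $Q_k(b)\ge R_k(b)$.

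Couple any later cycle with a copy of the first, using the same contexts and uniform variables. During a rest step, the two copies of arm $i$ remain different only if $q_{ik}<W_{it}\le c_{ik}$. This has probability at most $1-\gamma$, and copies that agree keep agreeing during the rest. So the cycles differ at the end of the rest with probability at most $Ne^{-\gamma T_0}\le\epsilon/(4N)$. Otherwise they coincide from then on.

Since $0\le g_k\le N$ and rests occupy at most an $\epsilon/(4N)$ fraction of the time,
$$|R_k(\pi(b))-Q_k(b)|\le\epsilon/2 .$$

Run Leveling with $\delta=1/\lceil4/\epsilon\rceil$. Answer each query by averaging $\frac1T\sum_tg_k(S_t,b_k)$ over fresh simulations of the first cycle. By Hoeffding's inequality and a union bound, $O(N^2\epsilon^{-2}\log(2KN/(\epsilon\zeta)))$ simulations per query make all answers accurate to $\xi=\epsilon/4$ with probability at least $1-\zeta$.

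Lemma 3 then gives $\tau\ge\mathrm{MM}-\epsilon/2$ and $|Q_k(\hat b)-\tau|\le\epsilon/2$. Return $\tau$ and $\pi(\hat b)$. ∎

Thus, when $1/\gamma$ and $1/\mathrm{MM}$ are polynomially bounded, one polynomial-time computation gives fairness $1-o(1)$ and reward $(1-o(1))\,\theta\cdot\mathrm{OPT}_\theta$ for every $\theta$.

### 4.5 Generalization

The proofs use additive rewards only through the stated properties of $g_k$. These properties also hold when a step earns $1-\prod_i(1-r_{ik})$, with the product taken over the pulled arms. This is the probability that at least one notified volunteer takes the trip. Theorems 1–3 therefore apply to regional completion rates as well.

## 5 Limits of Budget Allocation

Inequality (1) looks wasteful, since it ignores all reward above that of the worst-off context. The next theorem shows that no efficient algorithm can recover that reward in general. The proof is in Appendix B.

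**Theorem 4 (The ratio $\theta$ is optimal).** *Fix a rational $\theta\in[0,1)$ and $\epsilon\in(0,1)$. Given a monotone CBB and a number $V$, it is NP-hard to distinguish the following cases.*

- *Yes: some $\theta$-fair allocation in $\mathcal B_0$ has reward at least $V$.*
- *No: every index policy that satisfies the Contextual Budget Constraint, fair or not, has reward at most $(\theta+K^{-1+\epsilon})V$.*

*This holds for the Contextual Occupancy Index of any optimal LP solution, with or without the LP's fairness constraint, under any tie-breaking. The resulting lists are sorted by reward. With rewards scaled to $[0,1]$, the instances have $\mathrm{MM}\ge1$ and $1/\gamma=O(K^5)$.*

The No case covers fractional allocations and rests, and Theorem 3 runs in polynomial time on these instances. The two theorems therefore identify $\theta$ as the approximation threshold.

The bound is also nearly tight at $\theta=0$. By (3), $R_k(b_ke_k)\ge R_k(b)$. So the best of the at most $KN$ integer allocations that fund a single context earns at least $1/K$ of the optimum over $\mathcal B_0$.

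Finally, both inequalities in Definition 3.4 are needed. The proof is in Appendix C.

**Theorem 5 (Monotonicity is needed).** *Fix rationals $\theta\in(0,1)$ and $\epsilon\in(0,\frac12]$. Consider either the instances with $q_{ik}-\epsilon\le p_{ik}\le c_{ik}$, or the instances with $q_{ik}\le p_{ik}\le c_{ik}+\epsilon$. In each class, with sorted lists given by the Contextual Occupancy Index, it is NP-hard to distinguish the following cases.*

- *Yes: some $\theta$-fair allocation in $\mathcal B_0$ has $\min_kR_k\ge1$.*
- *No: $\mathrm{MM}\le1/K$, and hence $\mathrm{OPT}_\theta\le1/(\theta K)$.*

The first construction for Theorem 5 uses recovery probabilities that depend on the context. We leave open the case of non-monotone volunteers whose idle dynamics are the same in every context.

## Appendix A: Identifying the Contextual Occupancy Index

Our reductions do not choose the lists, so we must derive them from the LP. Rewards in the appendices are unscaled, which affects neither lists nor ratios. We write an arm's transitions in a context as the triple $(q_{ik},p_{ik},c_{ik})$.

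Let $x_i$ be the probability that arm $i$ is active. Let $y_{ik}$ be the probability that it is active and pulled, given context $k$. Pulls of inactive arms only consume budget in our instances. Omitting them, the occupancy-measure LP is
$$\max\sum_{i,k}f_kr_{ik}y_{ik}\quad\text{s.t.}\quad\sum_{i,k}f_ky_{ik}\le B,\qquad 0\le y_{ik}\le x_i\le1,$$
$$x_i=\sum_kf_k\big[q_{ik}+(c_{ik}-q_{ik})x_i-(c_{ik}-p_{ik})y_{ik}\big]. \tag{5}$$
The pulling probability is $\chi_{ik}=y_{ik}/x_i$. The LP's fairness constraint requires $\sum_ir_{ik}y_{ik}$ to be at least $\theta$ times the objective, for every $k$. All our arms have $\bar q_i:=\sum_kf_kq_{ik}>0$, so (5) forces $x_i>0$.

For $\lambda\ge0$, define
$$\Phi_i(h)=\sum_kf_k\Big[(c_{ik}-q_{ik})h+\big(r_{ik}-\lambda-(c_{ik}-p_{ik})h\big)^+\Big].$$
This function is continuous and $\Phi_i(0)\ge0$. So if $\Phi_i(H)<H$ for some $H>0$, it has a fixed point in $[0,H)$. Given a fixed point $h_i$, let
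$$d_{ik}=r_{ik}-\lambda-(c_{ik}-p_{ik})h_i.$$
Call a feasible solution *aligned* if $\chi_{ik}=1$ whenever $d_{ik}>0$ and $\chi_{ik}=0$ whenever $d_{ik}<0$. The following lemma is complementary slackness for this LP.

**Lemma 4.** *Suppose an aligned solution satisfies $\lambda\sum_{i,k}f_ky_{ik}=\lambda B$. Then it is optimal, and every optimal solution is aligned.*

*Proof.* For any feasible solution, (5) and $\Phi_i(h_i)=h_i$ give
$$h_i\sum_kf_k(c_{ik}-p_{ik})y_{ik}=h_i\bar q_i-x_i\sum_kf_kd_{ik}^+ .$$
Hence the objective equals
$$\lambda\sum_{i,k}f_ky_{ik}+\sum_ih_i\bar q_i-\sum_{i,k}f_k\big[d^+_{ik}(x_i-y_{ik})+(-d_{ik})^+y_{ik}\big].$$
This is at most $\lambda B+\sum_ih_i\bar q_i$. The given solution attains the bound, and equality requires alignment. ∎

## Appendix B: Proof of Theorem 4

**Outline.** We make each vertex of a graph a region. The index ranks the volunteers of neighboring regions above a region's own volunteers, and pulling them wears them out. So only an independent set of regions can earn much at any time.

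We use the following theorem of Zuckerman [2007], which derandomizes a result of Håstad [1999]. Let $\alpha(G)$ be the independence number. *For every $\epsilon'>0$, given an $n$-vertex graph $G$ and an integer $a\in[n]$, it is NP-hard to distinguish $\alpha(G)\ge a$ from $\alpha(G)\le an^{-1+\epsilon'}$.* We take $\epsilon'=\epsilon/2$ and may assume that $n$ is large.

**The instance.** Put
$$q=\frac1{25n^5},\qquad B=4n^3,\qquad w=3+\frac{\theta(an+1)}{1-\theta},\qquad V=w+an-1 .$$
Then $w=\theta(V+2)+3(1-\theta)$, so
$$\theta(V+2)\le w\le\theta V+3. \tag{6}$$
A context $0$ has probability $q$. Each vertex is a context of probability $(1-q)/n$. There are three kinds of arms.

- One *anchor* has transitions $(1,1,1)$ and reward $w$ in every context.
- Each vertex $v$ has $n^2$ *volunteers*. In context $v$ they have transitions $(q,1,1)$ and reward $1+q$. In a context adjacent to $v$ they have transitions $(q,\frac12,1)$ and reward $2$. Elsewhere they have transitions $(q,1,1)$ and reward $0$.
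- There are $6n^3/q$ *surge arms*, with reward $1$ in every context. Their transitions are $(1,1,1)$ in context $0$ and $(0,0,0)$ elsewhere.

The instance is monotone, has polynomial size, and has $\gamma=q$. Call a pull of a volunteer *home* if it occurs in the volunteer's own context, and *foreign* if it occurs in an adjacent one.

**The index.** Take $\lambda=1$. For the anchor and the surge arms, $\Phi_i$ is constant, and $d_{ik}$ equals $w-1$ and $0$ respectively. For a volunteer, $\Phi_i(2)\le2(1-q)+q<2$, so we may take $h_i\in[0,2)$. Then $d_{ik}=q>0$ at home, $d_{ik}=1-h_i/2>0$ in adjacent contexts, and $d_{ik}=-1$ elsewhere.

Give the anchor and the volunteers the stationary solution that pulls them whenever they are active and $d_{ik}>0$. This uses a budget $U\le2n^3$ and earns some $G_k\in[w,w+2n^3]$ in context $k$. Let $\bar G=\sum_kf_kG_k$. In context $k$, pull on average
$$Y_k=B-U+\bar G-G_k\in[0,6n^3]$$
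surge arms. This is feasible, because $6n^3$ of them are active on average.

The resulting solution is aligned, spends exactly $B$, and earns the same reward in every context. By Lemma 4 it is optimal, so the fairness constraint does not change the LP value. Every optimal solution, with or without that constraint, is therefore aligned.

The list of vertex $v$ thus consists of the anchor, then the volunteers of its neighbors, then its own volunteers, then some surge arms. The list of context $0$ consists of the anchor and some surge arms. All lists are sorted by reward. The allocation $(1,\dots,1)$ earns the largest single reward $w$ in every context, so $\mathrm{MM}\ge1$ after scaling.

**Foreign pulls are rare.** Fix any index policy and any horizon $T\ge1/q$. Let $F$ be the expected number of foreign pulls in the first $T$ steps, divided by $T$. Each foreign pull deactivates its volunteer with probability $\frac12$. The number of deactivations is at most $n^3$ plus the number of recoveries, and the latter has mean at most $n^3qT$. Therefore
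$$F\le2n^3(1/T+q)\le4n^3q. \tag{7}$$

**The Yes case.** Let $I$ be an independent set of size $a$. Give each $v\in I$ budget $1+n^2$, and give every other context budget $1$. This allocation is feasible.

Contexts outside $I$ pull only the anchor. So the volunteers of vertices in $I$ never suffer a foreign pull and remain active. Each context in $I$ therefore pulls the anchor and exactly $n^2$ volunteers. By (7),
$$V\le w+(1-q)an\le\mathrm{Reward}\le w+(1+q)an+4n^3q\le V+2 .$$
Every context earns at least $w$, so the allocation is $\theta$-fair by (6).

**The No case.** Fix an index policy that satisfies the Contextual Budget Constraint. Let $I_t$ be the set of vertices that have an active volunteer at time $t$ while none of their neighbors does. This is an independent set of $G$, and it is determined by $S_t$. So the context at time $t$ lies in $I_t$ with probability at most $\alpha(G)/n$.

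The policy pulls a prefix of the active listed arms. Hence a step with a home pull and no foreign pull must have its context in $I_t$. Averaged over the first $T\ge1/q$ steps, the expected rewards are bounded as follows.

| Source of reward | Bound per step |
|---|---|
| Anchor | $w$ |
| Home pulls, in steps with no foreign pull | $(1+q)\,n\,\alpha(G)$ |
| Home pulls, in steps with a foreign pull | $2n^2F$ |
| Foreign pulls | $2F$ |
| Surge arms | $2qB$ |

For the last row, surge arms are active at a time $t\ge2$ with probability $q$, independently of the current context. Such a step contributes at most $q\sum_kf_kB_k\le qB$. The first step adds at most $B/T\le qB$ to the average.

By (7), the total is at most
$$w+n\alpha(G)+q\,(n^2+8n^5+8n^3+8n^3)\le w+n\alpha(G)+1.$$
By (6) and $V\ge an$, for large $n$ this is at most
$$\theta V+2n\alpha(G)\le\big(\theta+2n^{-1+\epsilon/2}\big)V\le\big(\theta+K^{-1+\epsilon}\big)V,$$
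where $K=n+1$. Letting $T\to\infty$ completes the proof. ∎

**Remark.** The surge arms serve only to fix the LP's price of budget at $1$. Deleting them gives the same hardness for greedy lists, which contain all arms with positive reward. In that instance the idle dynamics do not depend on the context.

## Appendix C: Proof of Theorem 5

**Outline.** We reduce from 3SAT. Each literal is an arm that recovers very slowly. Raising one budget wears out a variable's negative literal and, through the non-monotone transition, protects its positive literal.

**The instance for $q_{ik}-\epsilon\le p_{ik}\le c_{ik}$.** Let $\sigma=(1-\theta)/3$. Take a formula with $n$ variables and $m$ clauses, adding unused variables so that $n>2/\sigma$. Put
$$K=3n+m,\qquad\kappa=\frac{\epsilon}{16K^2(6n)^4},\qquad q=\frac{\kappa}{13K}.$$
Each clause is a context of probability $\sigma q/m$. Each variable $v$ has three contexts $v_1,v_2,v_3$, each of probability $f=(1-\sigma q)/(3n)$. Note that $1/(6n)\le f<\sigma/6$.

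There is one anchor $Z$, with transitions $(1,1,1)$ everywhere. Each variable $v$ has its own five arms.

| Arm | Default transitions | Exceptions |
|---|---|---|
| $X^+$ (literal $v$) | $(q,1,1)$ | $(q,\frac12,1)$ in $v_3$ |
| $X^-$ (literal $\neg v$) | $(q,1,1)$ | $(q,\frac12,1)$ in $v_1$ |
| $A$ | $(1,1,1)$ | $(0,0,1)$ in $v_1$; $\ (1,1-\epsilon,1)$ in $v_2$ |
| $C$ | $(0,0,0)$ | $(1,1,1)$ in $v_1$ |
| $D$ | $(1,1,1)$ | $(0,0,0)$ in $v_1$ |

Only the transition of $A$ in $v_2$ violates monotonicity, and it does so by $\epsilon$. The positive rewards, all at most $2$, are as follows.

| Context | Arms and rewards |
|---|---|
| $v_1$ | $Z:1,\quad X^-:2\sigma,\quad A:\sigma$ |
| $v_2$ | $D:1+2\sigma,\quad A:1+\sigma,\quad Z:1$ |
| $v_3$ | $C:1+3\sigma,\quad A:1+2\sigma,\quad X^+:1+\sigma,\quad Z:1$ |
| a clause | each of its literal arms: $1$ |

The budget is $B=N$, so it imposes no restriction.

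**The index.** Take $\lambda=0$. For $Z$, $C$ and $D$, the function $\Phi_i$ is constant. For the other arms,
$$\Phi_{X^-}(4\sigma)\le(1-q)4\sigma+\sigma q<4\sigma,$$
$$\Phi_{X^+}(2+2\sigma)\le(1-q)(2+2\sigma)+\sigma q<2+2\sigma,$$
$$\Phi_A(\sigma)\le5f<\sigma .$$
The resulting fixed points give $d_{ik}>0$ whenever $r_{ik}>0$. Pulling exactly the active arms with $d_{ik}>0$ is feasible and aligned. By Lemma 4, the lists are the rows of the reward table, in the order shown.

**The Yes case.** Fix a satisfying assignment. Give $v_1$ budget $3$ if $v$ is true, and give all remaining contexts budget $1$.

If $v$ is false, then $v_1$ pulls only $Z$, so $X^-$ stays active forever.

If $v$ is true, then $A$ is inactive after every occurrence of $v_1$. These are the only times at which $D$ is inactive, so $v_2$ never pulls $A$. Hence $A$ is inactive only immediately after $v_1$, when $C$ is active. Context $v_3$ therefore always pulls $C$ or $A$, and $X^+$ stays active forever.

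Every clause thus earns $1$. Every other context earns between $1$ and $1+3\sigma=2-\theta$. Since $\theta(2-\theta)\le1$, the allocation is $\theta$-fair.

**The No case.** Suppose some $b\in\mathcal B$ has $\min_kR_k(b)\ge1/K$. We show that the formula is satisfiable. Since $R_k(b)\le2b_k$, every context has a positive cap with probability at least $1/(2K)$.

For each variable, call $X^-$ *spent* if $b_{v_1}\ge\frac32$, and call $X^+$ spent otherwise. We claim that, from any state, a spent arm is inactive four steps later with probability at least $\kappa$.

If $X^-$ is spent, the cap of $v_1$ is at least $2$ with probability at least $\frac12$. So any single step ends with $X^-$ inactive with probability at least $\min(f/4,1-q)\ge\kappa$.

If $X^+$ is spent, consider the context sequence $v_3,v_1,v_2,v_3$, which has probability $f^4$.

1. After $v_3$, arm $A$ is active.
2. In $v_1$ the cap is at most $1$ with probability at least $\frac12$. Then $A$ stays active, and $D$ becomes inactive.
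3. In $v_2$, arm $A$ is now first among the active listed arms. It is pulled and deactivated with probability at least $\epsilon/(2K)$. Arm $C$ becomes inactive.
4. In $v_3$ the cap is positive with probability at least $1/(2K)$. Then $X^+$ is pulled if it is active. Whether or not it is active, it ends the step inactive with probability at least $\frac12$.

The product is $f^4\epsilon/(16K^2)\ge\kappa$, which proves the claim.

Let $z_t$ be the probability that a given spent arm is active at time $t$. An inactive literal arm recovers within four steps with probability at most $4q$. So $z_{t+4}\le(1-\kappa)z_t+4q$, which gives $\limsup_tz_t\le4q/\kappa=4/(13K)$.

A clause whose literal arms are all spent would earn at most $12/(13K)<1/K$. Every clause therefore contains an unspent literal. Each variable has exactly one unspent literal, and setting these literals to true satisfies the formula.

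**The instance for $q_{ik}\le p_{ik}\le c_{ik}+\epsilon$.** Keep the parameters and the clause rewards, and delete $A$, $C$ and $D$. Let only $Z$ earn reward in $v_2$ and $v_3$. In $v_1$, give $Z,X^-,X^+$ the rewards $1,2\sigma,\sigma$. Let $X^+$ have transitions $(q,1,1-\epsilon)$ in $v_1$ and its default transitions elsewhere.

For $h\ge0$, the function $\Phi_{X^+}(h)$ is now $(1-q)h$ plus a positive constant. It has a positive fixed point, at which $d_{ik}\ge r_{ik}$. The other arms are handled as before, so the lists again contain all arms with positive reward, in reward order.

In the Yes case, budget $3$ pulls $X^+$ at every occurrence of $v_1$ and keeps it active. Budget $1$ keeps $X^-$ active. All context rewards again lie in $[1,1+3\sigma]$.

In the No case, $b_{v_1}<\frac32$ leaves $X^+$ idle in $v_1$ with probability at least $\frac12$. Any step then ends with $X^+$ inactive with probability at least $f\epsilon/2\ge\kappa$. So the claim about spent arms holds, and the rest of the argument is unchanged. ∎
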